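# Learning the increments online parallelizes submodular maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of rounds of value queries needed to maximize the multilinear extension of a nonnegative submodular function on $n$ elements over a down-closed polytope. For monotone functions, we obtain the ratio $1-1/e-\varepsilon$ in $O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds, or in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds of only $n+1$ queries each. For non-monotone functions, we obtain the ratio $0.385$ in $O(\log n)$ rounds. Under a matroid constraint, these results lower the number of rounds from $O(\log^2 n)$ to $O(\log n)$, which is optimal up to a $\log\log n$ factor, and raise the non-monotone ratio above $1/e$. Our method adapts the discounted-to-nonconvex conversion that Ahn and Cutkosky used to analyze Adam: an online learner chooses the increments and adapts to an unknown scale in each coordinate.

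## 1 Introduction

A submodular function $f$ is often maximized under a constraint by passing to its multilinear extension $F$ and to a polytope $K$ that relaxes the constraint. The continuous greedy method (Calinescu et al., 2011) and its variants start from $w_0=0$ and make updates of the form

$$
w_t=w_{t-1}+\tfrac1T z_t,\qquad z_t\in K,\qquad t=1,\dots,T. \tag{1}
$$

The classical increment $z_t$ maximizes the linearization of the objective at the current iterate. Controlling the linearization error takes polynomially many steps, and each step must wait for the previous one.

The **adaptive complexity** of an algorithm is the number of rounds of parallel queries that it makes to $f$. Balkanski and Singer (2018) showed that a constant-factor approximation needs $\Omega(\log n/\log\log n)$ rounds. For a cardinality constraint, $O(\log n)$ rounds suffice. For a matroid constraint, three papers obtained $O(\log^2 n)$ rounds (Balkanski et al., 2019b; Chekuri and Quanrud, 2019b; Ene et al., 2019). This leaves open whether the second logarithm is necessary. For non-monotone functions, the low-adaptivity algorithms that we know stop at the ratio $1/e$, which sequential algorithms exceed.

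The **online learning of increments** was developed for nonsmooth nonconvex optimization. Ahn and Cutkosky (2024) combine a random scaling, which makes the linearization exact in expectation, with a discounted online learner that adapts to each coordinate. Their guarantee involves no smoothness constant, and it depends on the coordinate-wise Lipschitz constants only through their sum. We carry this idea over to the update (1).

> **Theorem 1 (Informal).** Over a down-closed polytope, and in particular under a matroid constraint, $O(\log n)$ rounds of value queries suffice for the ratio $1-1/e-\varepsilon$ for monotone submodular functions (Section 5) and for the ratio $0.385$ for non-monotone ones (Section 6).

The transfer rests on one observation. The marginal values of $f$ have no useful coordinate-wise bounds, but the analysis of greedy needs them only up to certain caps. These caps sum to at most the optimal value (Lemma 4). It therefore suffices to compete with a comparator whose few largest gains in each coordinate have been deleted. We give a learner that does so over any down-closed polytope, with logarithmically many deletions (Theorem 7).

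### 1.1 Related work

The table lists the best earlier guarantees that we know. In the monotone rows, the ratio is $1-1/e-\varepsilon$.

| Setting | Earlier work | This paper |
|---|---|---|
| Monotone, cardinality | $O(\varepsilon^{-2}\log n)$ rounds | $O(\varepsilon^{-1}\log(n/\varepsilon))$ |
| Monotone, matroid of rank $r$ | $O(\varepsilon^{-3}\log^2 n)$ or $O_\varepsilon(\log n\log r)$ | $O(\varepsilon^{-1}\log(n/\varepsilon))$ |
| Monotone, $M$ packing constraints | $O(\varepsilon^{-2}\log(n/\varepsilon)\log M)$ | $O(\varepsilon^{-1}\log(n/\varepsilon))$ |
| Non-monotone, cardinality | $1/e-\varepsilon$ in $O_\varepsilon(\log n)$ | $0.385$ in $O(\log n)$ |
| Non-monotone, matroid | $1/e-\varepsilon$ in $O(\varepsilon^{-3}\log^2 n)$ | $0.385$ in $O(\log n)$ |

The cardinality bounds are due to Balkanski et al. (2019a), Ene and Nguyen (2019a, 2020) and Fahrbach et al. (2019). The packing bound concerns the multilinear relaxation and is due to Ene et al. (2019), following Chekuri and Quanrud (2019a). We know of no earlier polylogarithmic bound for general down-closed polytopes. Nearly linear numbers of value queries were known for matroids through sequential algorithms (Ene and Nguyen, 2019b). For packing and covering linear programs, Diakonikolas and Kornowski (2026) recently obtained a parallel solver with $1/\varepsilon$ dependence.

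Mirror ascent, momentum and auxiliary potentials have all been applied to $F$ (Hassani et al., 2017; Mokhtari et al., 2018; Zhang et al., 2022). The resulting iteration bounds involve diameters and gradient or smoothness bounds, which can be polynomially large compared with the optimal value.

The online-to-nonconvex conversion is due to Cutkosky et al. (2023). Its discounted and coordinate-wise adaptive forms were developed by Zhang and Cutkosky (2024), Ahn et al. (2024) and Ahn and Cutkosky (2024). Li et al. (2026) extend it to composite objectives. Our learner uses the weighted entropy of multi-scale online learning (Bubeck et al., 2017), with several copies of each coordinate as in Chen et al. (2021). Our non-monotone algorithm parallelizes the scheme of Buchbinder and Feldman (2019), and the calculation of the constant $0.385$ is theirs.

## 2 Setting for parallel submodular maximization

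Throughout, $n\ge2$ and $\varepsilon\in(0,1/4]$. We write $f(i\mid A)=f(A\cup\{i\})-f(A)$. For $x\in[0,1]^n$, the notation $R\sim x$ means that $R$ contains each $i$ independently with probability $x[i]$. The multilinear extension is $F(x)=\mathbb E_{R\sim x}f(R)$.

Vector inequalities are coordinate-wise, and $\odot$ is the coordinate-wise product. The vector $u^{-B}$ is $u$ with its coordinates in $B$ set to zero, and $c(B)=\sum_{i\in B}c[i]$.

**Assumption 2.** The constraint and the objective satisfy the following conditions.

- **Constraint.** $K\subseteq[0,1]^n$ is a rational polytope with a separation oracle. It contains the standard basis vectors, and it is down-closed: $0\le x\le y\in K$ implies $x\in K$.
- **Objective.** The function $f:2^{[n]}\to\mathbb R_{\ge0}$ satisfies $f(i\mid A)\ge\gamma f(i\mid A')$ whenever $A\subseteq A'$ and $i\notin A'$, for a known $\gamma\in(0,1]$. If $\gamma<1$, then $f$ is also monotone.

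The case $\gamma=1$ is submodularity. The condition on basis vectors says that infeasible singletons have been removed. We put

$$
\mathrm{OPT}=\max_{u\in K}F(u)=F(u^\star),\qquad m=\max_{|S|\le1}f(S)\le \mathrm{OPT}.
$$

One round of $n+1$ queries determines $m$. If $m=0$ then $f=0$, so we assume $m>0$.

A **round** consists of $\mathrm{poly}(n,1/\varepsilon)$ simultaneous queries to $f$. Between rounds, our algorithms run in polynomial time and may access $K$ freely. For matroids, fractional solutions suffice because of the following result.

**Lemma 3 (Calinescu et al., 2011; Chekuri et al., 2010).** There is a randomized polynomial-time procedure that makes no queries to $f$ and rounds any point $x$ of a matroid polytope to an independent set $S$. For every submodular $f$, it satisfies $\mathbb E f(S)\ge F(x)$.

We use two standard facts. First,

$$
(1-x[i])\,\partial_iF(x)=\mathbb E_{R\sim x}f(i\mid R). \tag{2}
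$$

Second, if $f$ is submodular, then $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. In particular, $F$ is concave along lines with a nonnegative direction.

The next lemma supplies the counterpart of coordinate-wise Lipschitz constants. Its proof is in Appendix A.1.

**Lemma 4 (Coordinate-wise caps).** Let $u\in K$ and $O\sim u$. There is a vector $c\ge0$ with $\|c\|_1\le\mathrm{OPT}$ such that, for all sets $R,B\subseteq[n]$,

$$
\sum_{i\notin B}u[i]\,f(i\mid R)\ \ge\ \gamma\big(\mathbb E f(O\cup R)-f(R)\big)-c(B). \tag{3}
$$

If $f$ is submodular, then also $F(u^{-B})\ge F(u)-c(B)$.

The vector $c$ does not depend on $R$. Hence ignoring each coordinate in $k$ rounds costs at most $k\cdot\mathrm{OPT}$ in total, however large the ignored marginal values are.

## 3 Discounted-to-submodular conversion

The conversion sends discounted marginal values to an online learner and uses its outputs as increments. As in Cutkosky et al. (2023), each query is made at a uniformly random point of the current step.

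> **Algorithm 1: Discounted-to-submodular conversion**
>
> **Input:** a horizon $T$ and an online learner $\mathcal A$ with outputs in $K$. Set $w_0=0$ and $\beta=e^{-\gamma/T}$.
>
> For $t=1,\dots,T$:
> 1. Receive $z_t$ from $\mathcal A$ and set $w_t=w_{t-1}+z_t/T$.
> 2. Draw $\alpha_t$ uniformly from $[0,1]$, and then draw $R_t\sim\mathbf 1-\exp(-w_{t-1}-\alpha_tz_t/T)$.
> 3. Compute $g_t[i]=f(i\mid R_t)$ for all $i$, using one round of $n+1$ queries.
> 4. Send the gain $h_t=\beta^{T-t+1-\alpha_t}g_t$ to $\mathcal A$.
>
> **Output:** $x=\mathbf 1-\exp(-w_T)$.

The output is feasible because $x\le w_T\in K$. Its value is controlled by the following form of regret.

**Definition 5 (Trimmed regret).** Given gains $h_1,\dots,h_T\ge0$ and $k\in\mathbb N$, let $B_t$ consist of the coordinates $i$ for which $h_t[i]$ is among the $k$ largest of $h_1[i],\dots,h_T[i]$. Ties are broken by time, so each $i$ lies in at most $k$ of these sets. Define

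$$
\mathrm{Regret}^{[k]}_T(u)=\sum_{t=1}^T\langle h_t,\,u^{-B_t}-z_t\rangle .
$$

**Lemma 6 (Discounted-to-submodular conversion).** Suppose that Assumption 2 holds and $f$ is monotone. For every $k$, Algorithm 1 satisfies

$$
\mathbb E F(x)\ \ge\ \Big(1-e^{-\gamma}-\frac kT\Big)\mathrm{OPT}-\frac1T\,\mathbb E\,\mathrm{Regret}^{[k]}_T(u^\star).
$$

Moreover, $\mathbb E\sum_t\langle h_t,z_t\rangle\le T\cdot\mathrm{OPT}$.

The proof is in Appendix A.2. The bound has no discretization error, so the learner alone determines the number of rounds.

## 4 Coordinate-wise clipped mirror ascent

The learner does not know the scale of any coordinate. It therefore keeps one copy of each coordinate for every dyadic scale. Each copy sees the gain clipped at its own scale and uses a learning rate inversely proportional to that scale.

Fix $\eta\in(0,1]$, a horizon $T$ and a bound $H>0$ on the gains. Set

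$$
L=\lceil\log_2(nT)\rceil,\qquad q=\frac1{n^2T(L+1)},\qquad s_\ell=2^{-\ell}H\quad(0\le\ell\le L).
$$

For a vector $p$ indexed by pairs $(i,\ell)$, let $\pi(p)[i]=\sum_\ell p[i,\ell]$. The domain and the Bregman divergence are

$$
\mathcal P=\{p\ge q\mathbf 1:\ \pi(p)\in K\},\qquad
D(p,p')=\frac1\eta\sum_{i,\ell}s_\ell\Big(p[i,\ell]\ln\frac{p[i,\ell]}{p'[i,\ell]}-p[i,\ell]+p'[i,\ell]\Big).
$$

> **Algorithm 2: Clipped mirror ascent**
>
> Set $p_1=q\mathbf 1$. For $t=1,2,\dots$:
> 1. Output $z_t=\pi(p_t)$ and receive $h_t$.
> 2. Set $\hat h_t[i,\ell]=\min\{h_t[i],s_\ell\}$.
> 3. Set $p_{t+1}=\arg\max_{p\in\mathcal P}\ \langle\hat h_t,p\rangle-D(p,p_t)$.

**Theorem 7 (Trimmed regret bound).** Let $k=\lceil 2\eta^{-1}\ln(1/q)\rceil=O(\eta^{-1}\log(nT))$. For every sequence of at most $T$ gains in $[0,H]^n$ and every $u\in K$, Algorithm 2 satisfies

$$
z_{t+1}\le(1+2\eta)z_t\qquad\text{and}\qquad
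\sum_t\langle h_t,u^{-B_t}\rangle\le\sum_t\langle h_t,z_{t+1}\rangle+3H. \tag{4}
$$

Consequently, $\mathrm{Regret}^{[k]}_T(u)\le2\eta\sum_t\langle h_t,z_t\rangle+3H$. These guarantees also hold for a polynomial-time approximate implementation of step 3.

The proof is in Appendix B. The bound holds for every sequence, so it applies to gains that depend on the learner's outputs.

## 5 Trimmed regret leads to parallel monotone maximization

### 5.1 From trimmed regret to approximation guarantees

Combining Lemma 6 with Theorem 7 gives the first main result. See Appendix C.1 for the choice of parameters.

> **Theorem 8.** Suppose that Assumption 2 holds and $f$ is monotone. Run Algorithm 1 with Algorithm 2 as the learner, using $\eta=\varepsilon/4$, $H=m/\gamma$ and a suitable $T=O(\varepsilon^{-2}\log(n/\varepsilon))$. Then
> $$\mathbb E F(x)\ge(1-e^{-\gamma}-\varepsilon)\,\mathrm{OPT}.$$
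> The algorithm makes $T+1$ rounds of at most $n+1$ queries each.

Thus logarithmically many random sets suffice in total, and no gradient is ever estimated accurately.

### 5.2 Extrapolation saves a factor of $1/\varepsilon$

From now on $f$ is submodular, and we allow polynomially many queries per round. A **lower $\zeta$-estimate** of a number $a$ is a number in $[a-\zeta,a]$. Since $0\le f\le nm$, sampling gives such estimates of partial derivatives in one round, with high probability, whenever $m/\zeta$ is polynomially bounded.

The second inequality in (4) concerns the *next* output $z_{t+1}$ and has no loss proportional to $\eta$. The first inequality bounds that output before it is chosen. We can therefore take $\eta=1$ and query a point that dominates the next iterate. Gradients at dominating points appear in Ene et al. (2019), and extrapolation along the last increment appears in Patitucci et al. (2025).

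Let $\Phi(w)=F(\mathbf 1-e^{-w})$ and $\beta=1-1/T$. Run the update (1) with Algorithm 2, using $\eta=1$ and $H=m$. For $t=1,\dots,T-1$, set

$$
y_t=w_t+\tfrac3Tz_t,\qquad h_t=\beta^{T-1-t}g_t, \tag{5}
$$

where $g_t[i]$ is the positive part of a lower $\frac m{nT}$-estimate of $\partial_i\Phi(y_t)$. Output $x=\mathbf 1-e^{-w_T}$.

> **Theorem 9.** Suppose that Assumption 2 holds and $f$ is monotone and submodular. For a suitable $T=O(\varepsilon^{-1}\log(n/\varepsilon))$, the method (5) uses $T$ rounds and satisfies $\mathbb E F(x)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$.

The proof is in Appendix C.2.

### 5.3 Optimality

Lemma 3 turns both theorems into guarantees for sets.

**Corollary 10 (Matroids).** Monotone submodular maximization under a matroid constraint admits an expected ratio of $1-1/e-\varepsilon$ in $O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds. The same ratio is attainable in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds with $O(\varepsilon^{-2}n\log(n/\varepsilon))$ value queries in total.

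The $\Omega(\log n/\log\log n)$ lower bound of Balkanski and Singer (2018) holds for uniform matroids. For fixed $\varepsilon$, Corollary 10 is therefore optimal in rounds up to a factor of $O(\log\log n)$.

## 6 Non-monotone maximization via moving averages

Buchbinder and Feldman (2019) first compute a local maximum of $F$ and sample a set $Z$ from it. They then run the measured continuous greedy method of Feldman et al. (2011), avoiding $Z$ for an initial period. We implement each stage in logarithmically many rounds.

### 6.1 A conversion that rejects harmful coordinates

Marginal values can now be negative. We keep the gains nonnegative by rejecting the harmful coordinates of each proposed increment.

> **Algorithm 3: Guided conversion**
>
> **Input:** $Z\subseteq[n]$, $s\in\{0,3/8\}$, and a multiple $T$ of $8$. Set $x_0=0$ and $\beta=T/(T+1)$. The learner is Algorithm 2 with $\eta=\varepsilon$ and $H=m$.
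>
> For $t=1,\dots,T$:
> 1. Let $Z_t=Z$ if $t\le sT$, and $Z_t=\emptyset$ otherwise.
> 2. Receive $z_t$ and set $y_t=x_{t-1}+\frac1T(\mathbf 1-x_{t-1})\odot z_t^{-Z_t}$.
> 3. For $i\in Z_t$, set $g_t[i]=0$. For $i\notin Z_t$, let $g_t[i]$ be the positive part of a lower $\frac m{nT}$-estimate of
> $$d_t[i]=(1-x_{t-1}[i])\,\partial_iF\big(y_t[1],\dots,y_t[i-1],x_{t-1}[i],\dots,x_{t-1}[n]\big).$$
> 4. Set $x_t[i]=y_t[i]$ if $g_t[i]>0$, and $x_t[i]=x_{t-1}[i]$ otherwise.
> 5. Send $h_t=\beta^{T-t+1}g_t$ to the learner.

Each iteration takes one round, and $x_T\le\frac1T\sum_tz_t\in K$. Define

$$
\kappa_0=(2-s)e^{s-1}-e^{-1},\qquad \kappa_\cap=e^{s-1}-e^{-1},\qquad \kappa_\cup=\kappa_0-e^{-1}.
$$

**Lemma 11 (Guided conversion).** Suppose that all estimates are accurate. For a suitable $T=O(\varepsilon^{-2}\log(n/\varepsilon))$ and every $u\in K$, with $O\sim u$,

$$
F(x_T)\ge\kappa_0F(u)-\kappa_\cap\,\mathbb E f(O\cap Z)-\kappa_\cup\,\mathbb E f(O\cup Z)-O(\varepsilon)\big(\mathrm{OPT}+f(Z)\big).
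$$

The proof is in Appendix C.3.

### 6.2 The moving average of clipped increments is a local search

For the first stage, we apply the exponential random scaling of Zhang and Cutkosky (2024) in the radial direction. Let

$$
\sigma=(1-\varepsilon)e^{-\varepsilon\alpha},\quad\alpha\sim\mathrm{Exp}(1),\qquad \widetilde F(x)=\mathbb E F(\sigma x).
$$

This is the multilinear extension of $\tilde f(S)=\mathbb E f(S\cap W)$, where $W\sim\sigma\mathbf 1$. The function $\tilde f$ is nonnegative and submodular, and one query to $f$ gives an unbiased sample of any of its values. Also $\widetilde F\le\mathrm{OPT}$ on $K$ and $\tilde f(i\mid\emptyset)\le m$.

The iterate is an exponential moving average (EMA) of increments, each clipped coordinate-wise relative to that average. Starting from $\bar x_1=\frac1n\mathbf 1\in K$, set

$$
z_t\in\arg\max\{\langle g_t,z\rangle:\ z\in K,\ z\le\bar x_t/\varepsilon\},\qquad
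\bar x_{t+1}=(1-\varepsilon^4)\,\bar x_t+\varepsilon^4z_t, \tag{6}
$$

where $g_t[i]$ is a lower $\frac{\varepsilon m}n$-estimate of $\partial_i\widetilde F(\bar x_t)$.

**Lemma 12 (Trimmed stationarity).** Run (6) for $N=\lceil\varepsilon^{-5}\ln(3n)\rceil$ rounds with accurate estimates, and let $B_t=\{i:z_t[i]=\bar x_t[i]/\varepsilon\}$. Each coordinate lies in at most $5\varepsilon N$ of these sets. Moreover, there are numbers $\Gamma_t$ with $\frac1N\sum_t\Gamma_t\le11\varepsilon\,\mathrm{OPT}$ such that

$$
\langle\nabla\widetilde F(\bar x_t),\,u^{-B_t}-\bar x_t\rangle\le\Gamma_t\qquad\text{for all }u\in K\text{ and }t\le N.
$$

The proof is in Appendix C.4.

### 6.3 Approximation guarantees

The full algorithm runs (6), picks $t\in[N]$ uniformly and draws $Z\sim\bar x_t$. It then runs Algorithm 3 on $\tilde f$ with $s=3/8$. With $\kappa=\kappa_\cap+\kappa_\cup$ and a fresh copy of $\sigma$, it outputs $\sigma\bar x_t$ with probability $\kappa/(1+\kappa)$, and $\sigma x_T$ otherwise.

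> **Theorem 13.** Suppose that Assumption 2 holds with $\gamma=1$. For a sufficiently small absolute constant $\varepsilon$, this algorithm uses $O(\log n)$ rounds and outputs $x\in K$ with
> $$\mathbb E F(x)\ge0.385\,\mathrm{OPT}.$$
> In addition, for every $\varepsilon$, the ratio $1/e-\varepsilon$ is attainable in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds. Under a matroid constraint, both guarantees hold for a random independent set.

The proof is in Appendix C.5.

## 7 Discussion

Each component of the analysis of Ahn and Cutkosky (2024) has a counterpart here, although our learner is entropic and differs from Adam.

- **Online increments and discounting.** The progress of a step is exactly a linear gain, so smoothness does not limit the step size. The total discount weight produces the ratio $1-e^{-\gamma}$.
- **Coordinate-wise adaptivity.** The relevant scales are unknown and may differ widely, but their sum is at most $\mathrm{OPT}$. Adapting to them removes the polynomial dependence on the dimension and the rank.
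- **Moving averages.** An EMA can shrink only slowly. This limits how often a coordinate is clipped, and it gives a form of stationarity that can replace a local maximum.

Our results have limitations. We count only rounds of queries to $f$, and we do not claim that the computations over $K$ have small depth, as some earlier algorithms achieve for structured constraints. With only an independence oracle, even finding a matroid basis needs polynomially many rounds of that oracle (Karp et al., 1988). For general polytopes, and for $\gamma<1$, our guarantees concern the fractional problem.

Two quantitative gaps remain. The ratio $0.385$, which we obtain with a large hidden constant, is below the sequential ratio $0.401$ of Buchbinder and Feldman (2024). In the monotone case, our error after $T$ rounds is $O(\log(nT)/T)$, whereas the lower bound of Li et al. (2020) is $\Omega(\min\{1/T,\log^2n/T^3\})$ for $T$ up to a fixed power of $n$.

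# Appendix

## A Proof of the discounted-to-submodular conversion

### A.1 Proof of Lemma 4

Let $O_{<i}=O\cap\{1,\dots,i-1\}$ and $c[i]=u[i]\max\{0,\mathbb E f(i\mid O_{<i})\}$. The event $i\in O$ is independent of $O_{<i}$. Adding the elements of $O$ in order therefore gives

$$
\mathbb E f(O\cup R)-f(R)=\sum_iu[i]\,\mathbb E f(i\mid R\cup O_{<i}). \tag{7}
$$

After multiplication by $\gamma$, the $i$-th term is at most both $u[i]f(i\mid R)$ and $c[i]$. For $i\notin R$, this follows from Assumption 2. For $i\in R$, the term and $f(i\mid R)$ are both zero. Using the first bound outside $B$ and the second inside $B$ proves (3).

If $f$ is monotone, (7) with $R=\emptyset$ gives $\|c\|_1=F(u)-f(\emptyset)\le\mathrm{OPT}$. If $f$ is submodular, let $J=\{i:c[i]=0\}$. Since $u^{-J}\in K$,

$$
\mathrm{OPT}\ge F(u^{-J})-f(\emptyset)=\sum_{i\notin J}u[i]\,\mathbb E f(i\mid O_{<i}\setminus J)\ge\|c\|_1 .
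$$

Finally, for submodular $f$,

$$
F(u)-F(u^{-B})=\sum_{i\in B}u[i]\,\mathbb E f\big(i\mid(O\setminus B)\cup O_{<i}\big)\le c(B).\qquad\blacksquare
$$

### A.2 Proof of Lemma 6

Let $\Phi(w)=F(\mathbf 1-e^{-w})$. By (2), for $R\sim\mathbf 1-e^{-w}$,

$$
\Phi(w)=\mathbb E f(R),\qquad\partial_i\Phi(w)=\mathbb E f(i\mid R). \tag{8}
$$

Put $\omega_t=\beta^{T-t+1-\alpha_t}\le1$. Condition on the history up to the choice of $z_t$, and consider

$$
\varphi(\alpha)=\beta^{T-t+1-\alpha}\,\Phi(w_{t-1}+\alpha z_t/T).
$$

Since $\alpha_t$ is uniform, $\varphi(1)-\varphi(0)=\mathbb E\varphi'(\alpha_t)$. By (8) and $\ln\beta=-\gamma/T$, this reads

$$
\beta^{T-t}\Phi(w_t)-\beta^{T-t+1}\Phi(w_{t-1})=\frac1T\,\mathbb E\big[\gamma\omega_tf(R_t)+\langle h_t,z_t\rangle\big].
$$

Summing over $t$ and taking full expectations yields

$$
\mathbb E F(x)=e^{-\gamma}f(\emptyset)+\frac1T\,\mathbb E\sum_t\big[\gamma\omega_tf(R_t)+\langle h_t,z_t\rangle\big]. \tag{9}
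$$

As $f\ge0$ and $F(x)\le\mathrm{OPT}$, this proves the second claim.

For the first claim, fix a realization of the run. Apply (3) to $u^\star$, $R_t$ and $B_t$, and use monotonicity:

$$
\gamma\omega_tf(R_t)+\langle h_t,(u^\star)^{-B_t}\rangle\ge\gamma\omega_t\,\mathrm{OPT}-c(B_t).
$$

Each coordinate lies in at most $k$ sets $B_t$, so $\sum_tc(B_t)\le k\,\mathrm{OPT}$. Also,

$$
\frac\gamma T\,\mathbb E\sum_t\omega_t=\int_0^1\gamma e^{-\gamma(1-\tau)}\,d\tau=1-e^{-\gamma}.
$$

Substituting these bounds and Definition 5 into (9) completes the proof. $\blacksquare$

## B Proof of the trimmed regret bound (Theorem 7)

**One step.** Let $J_t$ be the objective in step 3 of Algorithm 2. It is separable, and its $(i,\ell)$ term is strictly decreasing beyond $p_t[i,\ell]\exp(\eta\hat h_t[i,\ell]/s_\ell)$. This value lies between $q$ and $e^\eta p_t[i,\ell]$.

Lowering a coordinate to a value that is at least $q$ preserves membership in $\mathcal P$. Since $e^\eta\le1+2\eta$, the maximizer satisfies

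$$
p_{t+1}\in\mathcal P,\qquad p_{t+1}\le(1+2\eta)p_t,\qquad
\langle\nabla J_t(p_{t+1}),p-p_{t+1}\rangle\le H/T\quad\text{for all }p\in\mathcal P. \tag{10}
$$

For the exact maximizer, the last inequality holds with right side zero. We use only (10) below. It implies $z_{t+1}\le(1+2\eta)z_t$.

The three-point identity for $D$ turns the last inequality of (10) into

$$
\langle\hat h_t,p-p_{t+1}\rangle\le D(p,p_t)-D(p,p_{t+1})-D(p_{t+1},p_t)+H/T.
$$

Sum over $t$, and use $D\ge0$ and $\langle\hat h_t,p_{t+1}\rangle\le\langle h_t,z_{t+1}\rangle$. For all $p\in\mathcal P$, this gives

$$
\sum_t\langle\hat h_t,p\rangle-D(p,p_1)\le\sum_t\langle h_t,z_{t+1}\rangle+H. \tag{11}
$$

**The comparator.** If there are at most $k$ gains, then every $B_t$ equals $[n]$ and (4) is immediate. Otherwise, let $\tau_i$ be the $k$-th largest gain of coordinate $i$. Define

$$
G_i=\sum_{t:\,i\notin B_t}h_t[i],\qquad I=\{i:\tau_i\ge s_L\},\qquad \delta=\frac1{nT}.
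$$

For $i\in I$, choose $\ell_i$ with $\tau_i\le s_{\ell_i}\le2\tau_i$. Obtain $p$ from $q\mathbf 1$ by adding $(1-\delta)u[i]$ to the entry $(i,\ell_i)$ for each $i\in I$. Then

$$
\pi(p)\le\delta\cdot\tfrac1n\mathbf 1+(1-\delta)u\in K,
$$

so $p\in\mathcal P$.

For $q\le r\le1$, we have $r\ln(r/q)-r+q=\int_q^r\ln(v/q)\,dv\le(r-q)\ln(1/q)$. Therefore

$$
D(p,p_1)\le(1-\delta)\frac{\ln(1/q)}\eta\sum_{i\in I}u[i]s_{\ell_i}\le(1-\delta)\sum_{i\in I}u[i]\,k\tau_i .
$$

Clipping at $s_{\ell_i}$ leaves the gains counted in $G_i$ unchanged, and it leaves each of the other $k$ gains at least $\tau_i$. Thus

$$
\sum_t\langle\hat h_t,p\rangle\ge(1-\delta)\sum_{i\in I}u[i]\,(G_i+k\tau_i).
$$

The left side of (11) is therefore at least $(1-\delta)\sum_{i\in I}u[i]G_i$.

The factor $1-\delta$ loses at most $\delta nTH=H$. The coordinates outside $I$ contribute at most $nTs_L\le H$ to $\sum_iu[i]G_i$. Since $\sum_iu[i]G_i=\sum_t\langle h_t,u^{-B_t}\rangle$, this proves (4). The regret bound follows because $h_t\ge0$.

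**Implementation.** On the box $[q,1]^{n(L+1)}$, the function $-J_t/H$ has gradient and Hessian bounded by $\mathrm{poly}(n,T,1/\eta)$. It is strongly convex there with an inverse-polynomial modulus.

Run the Frank–Wolfe method on $\mathcal P\cap\{p\le(1+2\eta)p_t\}$, which contains the exact maximizer over $\mathcal P$. Each step is a linear program solvable through the separation oracle. Polynomially many steps give a feasible point within any prescribed inverse-polynomial distance of that maximizer. By the gradient and Hessian bounds, a sufficiently close point satisfies (10). $\blacksquare$

## C Proofs of the main theorems

**Sampling errors.** Whenever an algorithm uses estimates, we analyze an idealized run in which every inaccurate estimate is replaced by the exact value. By Hoeffding's inequality and a union bound, polynomially many samples make the real and idealized runs coincide with probability at least $1-\varepsilon/2$. Both runs output points of $K$, so their expected values differ by at most $\varepsilon\,\mathrm{OPT}/2$.

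### C.1 Proof of Theorem 8

The claim is trivial if $\gamma\le\varepsilon$, so assume $\gamma>\varepsilon$. The gains lie in $[0,H]^n$, because $0\le f(i\mid R)\le f(i\mid\emptyset)/\gamma\le H$. Theorem 7 and the second claim of Lemma 6 give

$$
\mathbb E\,\mathrm{Regret}^{[k]}_T(u^\star)\le(2\eta T+3/\varepsilon)\,\mathrm{OPT}.
$$

The first claim of Lemma 6 then gives

$$
\mathbb E F(x)\ge\Big(1-e^{-\gamma}-\frac\varepsilon2-\frac{k+3/\varepsilon}T\Big)\mathrm{OPT}.
$$

Here $k=O(\varepsilon^{-1}\log(nT))$. For a large absolute constant $C$, the choice $T=\lceil C\varepsilon^{-2}\ln(n/\varepsilon)\rceil$ makes the last fraction at most $\varepsilon/2$. $\blacksquare$

### C.2 Proof of Theorem 9

For monotone submodular $f$, the value $f(i\mid R)$ lies in $[0,m]$ and is nonincreasing in $R$. By (8), $\nabla\Phi$ takes values in $[0,m]^n$ and is coordinate-wise nonincreasing. Write $\Phi_t=\Phi(w_t)$ and $\omega_t=\beta^{T-1-t}$.

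Theorem 7 gives $z_{t+1}\le3z_t$, so $w_{t+1}\le y_t$. Hence

$$
T(\Phi_{t+1}-\Phi_t)\ge\langle\nabla\Phi(y_t),z_{t+1}\rangle\ge\langle g_t,z_{t+1}\rangle. \tag{12}
$$

The points $w_{t-1},w_t,y_t$ lie on a line with direction $z_t\ge0$. Concavity along that line gives $0\le\Phi(y_t)-\Phi_t\le3(\Phi_t-\Phi_{t-1})$. Therefore

$$
\sum_{t<T}\omega_t\big(\Phi(y_t)-\Phi_t\big)\le3\,\mathrm{OPT}. \tag{13}
$$

Averaging (3) over $R\sim\mathbf 1-e^{-y_t}$ and including the estimation error gives

$$
\langle g_t,(u^\star)^{-B_t}\rangle\ge\mathrm{OPT}-\Phi(y_t)-c(B_t)-m/T. \tag{14}
$$

Now telescope, and apply (12), (4), (14) and (13) in this order:

$$
\begin{aligned}
T\Phi_T&\ge T\sum_{t<T}\omega_t(\Phi_{t+1}-\beta\Phi_t)
\ \ge\ \sum_{t<T}\omega_t\big(\langle g_t,z_{t+1}\rangle+\Phi_t\big)\\
&\ge\sum_{t<T}\omega_t\big(\langle g_t,(u^\star)^{-B_t}\rangle+\Phi_t\big)-3m
\ \ge\ \Big(\sum_{t<T}\omega_t-k-7\Big)\mathrm{OPT}.
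\end{aligned}
$$

We have $\sum_{t<T}\omega_t=T(1-\beta^{T-1})\ge T(1-1/e)-1$. Thus the idealized run has ratio at least $1-1/e-(k+8)/T$.

Since $k=O(\log(nT))$, a suitable $T=O(\varepsilon^{-1}\log(n/\varepsilon))$ makes $(k+8)/T\le\varepsilon/2$. Adding the sampling loss proves the theorem. $\blacksquare$

### C.3 Proof of Lemma 11

Write $\omega_t=\beta^{T-t+1}$. Choose $T=O(\varepsilon^{-2}\log(n/\varepsilon))$ with $T\ge k/\varepsilon$. The gains lie in $[0,m]^n$ by submodularity.

**Progress in one round.** Move from $x_{t-1}$ to $x_t$ one coordinate at a time. Since $x_t\le y_t$, an accepted coordinate $i$ contributes at least $z_t[i]d_t[i]/T\ge z_t[i]g_t[i]/T$. Thus

$$
T\big(F(x_t)-F(x_{t-1})\big)\ge\langle g_t,z_t\rangle. \tag{15}
$$

Moving to $y_t$ in the same way, and using $d_t[i]\le g_t[i]+\frac m{nT}$ and (15), gives

$$
F(y_t)=F(x_{t-1})+\frac1T\sum_{i\notin Z_t}z_t[i]d_t[i]\le F(x_t)+\frac mT. \tag{16}
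$$

Let $R_t\sim y_t$ be independent of $O$. For $i\notin Z_t$, submodularity, $x_{t-1}\le y_t$ and (2) imply

$$
g_t[i]+\frac m{nT}\ge\max\{0,d_t[i]\}\ge(1-y_t[i])\,\partial_iF(y_t)=\mathbb E f(i\mid R_t).
$$

Let $c_t$ be the vector that Lemma 4 assigns to $u^{-Z_t}$. By (3) and (16),

$$
\langle g_t,u^{-B_t}\rangle+F(x_t)\ge\mathbb E f\big((O\setminus Z_t)\cup R_t\big)-c_t(B_t)-\frac{2m}T. \tag{17}
$$

**Summing over rounds.** The vector $c_t$ takes at most two values, so $\sum_tc_t(B_t)\le2k\,\mathrm{OPT}$. By (15) and $\beta=T/(T+1)$,

$$
\sum_t\omega_t\big(\langle g_t,z_t\rangle+F(x_t)\big)\le\sum_t\omega_t\big((T+1)F(x_t)-TF(x_{t-1})\big)\le TF(x_T).
$$

Combining this with Theorem 7 and (17) gives

$$
(1+2\varepsilon)F(x_T)\ge\frac1T\sum_t\omega_t\,\mathbb E f\big((O\setminus Z_t)\cup R_t\big)-\frac{2k+5}T\,\mathrm{OPT}. \tag{18}
$$

**The value of the union.** This step follows Buchbinder and Feldman (2019). Put

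$$
a_t=(1-1/T)^t,\qquad b_t=(1-1/T)^{\max\{0,\,t-sT\}}.
$$

The update rule gives $y_t[i]\le1-a_t$ for all $i$, and $y_t[i]\le1-b_t$ for $i\in Z$.

Fix $O$ and let $O'=O\setminus Z_t$. If $A\cap Z=\emptyset$, then $(O'\cup A)\cap(O\cup Z)=O'$. Submodularity and nonnegativity therefore give $f(O'\cup A)\ge f(O')-f(O\cup Z)$.

For every submodular $\psi$ and every random set $R$ with marginal vector $y$, we have (Lovász, 1983)

$$
\mathbb E\psi(R)\ge\int_0^1\psi(\{i:y[i]>\lambda\})\,d\lambda.
$$

Apply this to $\psi=f(O'\cup\cdot)$ and $R_t$. The level set is empty for $\lambda\ge1-a_t$, and it is disjoint from $Z$ for $\lambda\ge1-b_t$. Hence

$$
\mathbb E_{R_t}f(O'\cup R_t)\ge b_tf(O')-(b_t-a_t)f(O\cup Z).
$$

For $t\le sT$, we have $b_t=1$ and $f(O')\ge f(O)-f(O\cap Z)$. For $t>sT$, we have $O'=O$.

It remains to evaluate three Riemann sums. Each of the following holds up to an error of $O(1/T)$:

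$$
\begin{aligned}
\frac1T\sum_t\omega_tb_t&\approx\int_0^1e^{\tau-1}e^{-\max\{0,\tau-s\}}d\tau=\kappa_0,\\
\frac1T\sum_{t\le sT}\omega_t&\approx\int_0^se^{\tau-1}d\tau=\kappa_\cap,\\
\frac1T\sum_t\omega_t(b_t-a_t)&\approx\kappa_0-e^{-1}=\kappa_\cup .
\end{aligned}
$$

They multiply $F(u)$, $\mathbb E f(O\cap Z)$ and $\mathbb E f(O\cup Z)$, respectively. Each of these quantities is at most $\mathrm{OPT}+f(Z)$. Substituting into (18) and using $F(x_T)\le\mathrm{OPT}$ proves the lemma. $\blacksquare$

This proof and that of Lemma 4 use $m$ and $\mathrm{OPT}$ only through the bounds $f(i\mid\emptyset)\le m\le\mathrm{OPT}$ and $F\le\mathrm{OPT}$ on $K$. Both lemmas therefore apply to $\tilde f$ with the same $m$ and $\mathrm{OPT}$.

### C.4 Proof of Lemma 12

**Clipping is rare.** Let $\beta=1-\varepsilon^4$. Each round multiplies $\bar x_t[i]$ by at least $\beta$. If $i\in B_t$, the factor is $\beta+\varepsilon^3\ge\beta(1+\varepsilon^3)$.

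Suppose that $i$ lies in $k_i$ of the sets $B_t$. Then $1\ge\bar x_{N+1}[i]\ge\frac1n\beta^N(1+\varepsilon^3)^{k_i}$. Taking logarithms,

$$
k_i\le2\varepsilon^{-3}(\ln n+2\varepsilon^4N)\le5\varepsilon N.
$$

**Radial curvature.** Fix $x\in K$. For $r\in[0,1]$, define

$$
\psi(r)=F(rx),\qquad\psi_0(r)=\psi((1-\varepsilon)r),\qquad\varphi(r)=\widetilde F(rx).
$$

These functions are concave and take values in $[0,\mathrm{OPT}]$. Integrating $\varphi(r)=\int_0^\infty\psi_0(re^{-\varepsilon\alpha})e^{-\alpha}d\alpha$ by parts gives $\varepsilon r\varphi'(r)=\psi_0(r)-\varphi(r)$. Differentiating,

$$
-r\varphi''(r)=(1+\varepsilon^{-1})\varphi'(r)-\varepsilon^{-1}\psi_0'(r).
$$

Let $r\in[1/2,1]$ and $r'=(1-\varepsilon)r$. Concavity gives

$$
\varphi'(r)\le\frac{\varphi(r)-\varphi(0)}r\le2\,\mathrm{OPT},\qquad
-\psi'(r')\le\frac{\psi(r')-\psi(1)}{1-r'}\le\frac{\mathrm{OPT}}\varepsilon .
$$

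Since $\varepsilon\le1/4$, it follows that

$$
-\varphi''(r)\le4\varepsilon^{-2}\,\mathrm{OPT}\qquad\text{for }r\in[1/2,1]. \tag{19}
$$

**Ascent.** Let $\rho=1/(1+\varepsilon^3)$. The clipping in (6) ensures $\rho\beta\bar x_t\le\rho\bar x_{t+1}\le\bar x_t$. Since $\nabla\widetilde F$ is coordinate-wise nonincreasing,

$$
\widetilde F(\rho\bar x_{t+1})-\widetilde F(\rho\beta\bar x_t)\ge\rho\varepsilon^4\langle\nabla\widetilde F(\bar x_t),z_t\rangle.
$$

Next take $x=\bar x_t$ in (19), and note that $1-\rho\beta\le2\varepsilon^3$. Then

$$
\widetilde F(\rho\bar x_t)-\widetilde F(\rho\beta\bar x_t)\le\rho\varepsilon^4\varphi'(\rho\beta)\le\rho\varepsilon^4\big(\langle\nabla\widetilde F(\bar x_t),\bar x_t\rangle+8\varepsilon\,\mathrm{OPT}\big).
$$

Subtract the second inequality from the first and sum over $t$. The left side telescopes to at most $\mathrm{OPT}$, so

$$
\frac1N\sum_t\langle\nabla\widetilde F(\bar x_t),z_t-\bar x_t\rangle\le8\varepsilon\,\mathrm{OPT}+\frac{\mathrm{OPT}}{\rho\varepsilon^4N}\le10\varepsilon\,\mathrm{OPT}.
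$$

**Stationarity.** Let $u\in K$. For small $\lambda>0$, the point $z_t+\lambda(u^{-B_t}-z_t)$ is feasible in (6). Indeed, it lies in $K$, its coordinates in $B_t$ decrease, and the other upper bounds have slack.

Optimality of $z_t$ gives $\langle g_t,u^{-B_t}-z_t\rangle\le0$. Hence $\langle\nabla\widetilde F(\bar x_t),u^{-B_t}-z_t\rangle\le\varepsilon m$. The lemma follows with

$$
\Gamma_t=\langle\nabla\widetilde F(\bar x_t),z_t-\bar x_t\rangle+\varepsilon m.\qquad\blacksquare
$$

### C.5 Proof of Theorem 13

Condition on the idealized first stage. Let $u_t=(u^\star)^{-B_t}$, with $B_t$ as in Lemma 12. Concavity along the ray through $u^\star$ gives $\widetilde F(u^\star)\ge\mathbb E[\sigma]\,\mathrm{OPT}\ge(1-2\varepsilon)\mathrm{OPT}$. Lemma 4 for $\tilde f$ and Lemma 12 then yield

$$
\frac1N\sum_t\widetilde F(u_t)\ge(1-7\varepsilon)\,\mathrm{OPT}. \tag{20}
$$

Fix $t$, and let $O\sim u_t$ and $Z\sim\bar x_t$ be independent. We use the local-search argument of Chekuri et al. (2014). Concavity along directions of one sign gives

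$$
\begin{aligned}
I_t:=\mathbb E\tilde f(O\cap Z)&\le\widetilde F(\bar x_t)+\langle\nabla\widetilde F(\bar x_t),\,\bar x_t\odot u_t-\bar x_t\rangle,\\
U_t:=\mathbb E\tilde f(O\cup Z)&\le\widetilde F(\bar x_t)+\langle\nabla\widetilde F(\bar x_t),\,u_t-\bar x_t\odot u_t\rangle.
\end{aligned}
$$

Both $u_t$ and $\bar x_t\odot u_t$ lie in $K$ and vanish on $B_t$. By Lemma 12,

$$
I_t\le\widetilde F(\bar x_t)+\Gamma_t,\qquad I_t+U_t\le2\widetilde F(\bar x_t)+\Gamma_t.
$$

For $s=3/8$, the constants are $\kappa_0=0.50192\ldots$, $\kappa_\cap=0.16738\ldots$ and $\kappa_\cup=0.13404\ldots$. Since $\kappa_\cap\ge\kappa_\cup\ge0$,

$$
\kappa_\cap I_t+\kappa_\cup U_t=(\kappa_\cap-\kappa_\cup)I_t+\kappa_\cup(I_t+U_t)\le\kappa\,\widetilde F(\bar x_t)+\kappa_\cap\Gamma_t.
$$

Apply Lemma 11 to $\tilde f$ with comparator $u_t$, and average over $Z$ and $t$. Using $\mathbb E\tilde f(Z)\le\mathrm{OPT}$, the bound (20) and the bound on $\sum_t\Gamma_t$, we obtain

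$$
\mathbb E\widetilde F(x_T)+\kappa\,\mathbb E\widetilde F(\bar x_t)\ge(\kappa_0-O(\varepsilon))\,\mathrm{OPT}.
$$

By the definition of $\widetilde F$, the expected value of $F$ at the output equals the left side divided by $1+\kappa$. Since $\kappa_0/(1+\kappa)>0.3856$, a sufficiently small absolute constant $\varepsilon$ gives the ratio $0.385$, including the sampling loss. The number of rounds is $1+N+T=O(\log n)$.

For the ratio $1/e-\varepsilon$, apply Lemma 11 directly to $f$ with $Z=\emptyset$, $s=0$ and $u=u^\star$, and rescale $\varepsilon$. In this case $\kappa_0=1/e$ and $\kappa_\cap=\kappa_\cup=0$. The statements for matroids follow from Lemma 3. $\blacksquare$
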